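# The exact worst-case residual for a nonexpansive mapping and a ball projection in high-dimensional Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be the projection onto the ball of radius $R$ about the origin of a real Hilbert space, and let $T$ be a nonexpansive mapping with a fixed point of norm at most $d\le R$. First, we construct a Halpern-type algorithm with adaptive coefficients. Given $n$, $d$ and $R$, it uses $n$ values of $T$ and returns a point with $\|x-Tx\|+\|x-Sx\|\le\varepsilon_n(d,R)$, where $\varepsilon_n$ is defined explicitly by Chebyshev polynomials. Next, we prove that this guarantee is exactly optimal for every $n$: among deterministic algorithms in dimension at least $2n+2$, and among randomized algorithms in infinite dimension. Finally, we find the asymptotic expansion of $\varepsilon_n(R,R)$. For $d=R$, $n\ge5$ and dimension at least $n+1$, we also show that no Halpern iteration anchored at the origin with preassigned coefficients attains the optimum.

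**MSC:** 47H09; 47J25; 90C60

**Keywords:** nonexpansive mapping; hybrid algorithm; Halpern iteration; lower bound; exact complexity

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $P_C$ is the metric projection onto a nonempty closed convex set $C$. A mapping $T:H\to H$ is *nonexpansive* when $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. Its set of fixed points is written $\operatorname{Fix}(T)$.

Dong, He and Cho [1] proposed a hybrid algorithm, of the type studied by Nakajo and Takahashi [2], for a common fixed point of two nonexpansive mappings $T$ and $S$. They compared it with cyclic and parallel algorithms on a problem in which $S$ is the projection onto the unit ball. Their stopping test uses $E(x)/\|x\|$, where

$$E(x)=\|x-Tx\|+\|x-Sx\|.$$

We determine how small $E$ can be made on problems of this form.

Fix $0<d\le R$ and put

$$K=\{v\in H:\|v\|\le R\},\qquad S=P_K.$$

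Let $\mathcal T_d$ be the class of nonexpansive mappings $T:H\to H$ with a fixed point of norm at most $d$. Thus $T\in\mathcal T_R$ says only that $T$ and $S$ have a common fixed point.

An *$n$-step method*, $n\ge1$, chooses points $v_1,\dots,v_n\in H$ successively, receives $Tv_j$ after choosing $v_j$, and then returns a point $v_{n+1}$. All other operations, including evaluations of $S$, are free. A randomized method depends measurably on the values received and on a random seed.

Define

$$\phi_0=0,\quad\phi_1=1,\quad\phi_{j+1}=(2+\lambda)\phi_j-\phi_{j-1},\qquad c_n(\lambda)=1-\frac{\phi_n}{\phi_{n+1}}.$$

These are Chebyshev polynomials: if $2+\lambda=2\cosh a$, then $\phi_j=\sinh(ja)/\sinh a$. Put

$$\varepsilon_n(d,R)=\max\Big\{d\,c_n(\lambda)+\sqrt{d^2c_n(\lambda)^2-\lambda R^2}\ :\ \lambda\ge0,\ \lambda R^2\le d^2c_n(\lambda)^2\Big\}.\tag{1}$$

We prove that, when $\dim H\ge2n+2$, this number is the least worst-case value of $E(v_{n+1})$ over $\mathcal T_d$ that a deterministic $n$-step method can achieve.

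By scaling, we may take $d=1$. For $1\le R\le2/\sqrt3$, the optimum is attained by the following algorithm. For larger $R$, one runs it with $R$ replaced by $2/\sqrt3$.

**Algorithm A**

$$\begin{cases}x_0=0,\quad\beta_0=0,\\ y_{k-1}=P_BTx_{k-1},\\ \mu_k=\min\{\mu\ge0:\Psi_k(\mu)\ge0\},\\ \beta_k=1/(2+\mu_k-\beta_{k-1}),\\ x_k=\beta_ky_{k-1}\end{cases}$$

for $k=1,\dots,n$. Here $B=\{v:\|v\|^2\le R^2+2\varepsilon_n(1,R)\}$, and $\Psi_k$ is the explicit scalar function given in (10) below.

## 2 Relation to the previous work

Each of the three algorithms compared in [1] evaluates $T$ at most once per iteration. Our lower bound therefore applies to all of them, for every initial point and every rule for choosing their parameters. The convergence proof in [1] yields $\min_{k<n}E(x_k)=O(n^{-1/2})$. It rests on the inequality

$$\|x_n-x_0\|\le\operatorname{dist}\big(x_0,\operatorname{Fix}(T)\cap\operatorname{Fix}(S)\big),\tag{2}$$

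which is inequality (4) there. Corollary 4.1 shows what such an inequality costs in residual.

Without the ball, the problem has been solved exactly. Lieder [4] proved the bound $2d/(n+1)$ for Halpern's iteration [3], and Kim [5] obtained an equivalent result. Park and Ryu [6] proved the matching lower bound. Yoon and Grimmer [7] study the family of methods attaining it, and Jang and Ryu [8] show that access to derivatives does not help. These results do not require the output to lie in $K$. With that requirement, iterating Browder's contraction $T/(1+\lambda)$ [9] and then projecting gives $O(d\log n/n)$. We know of no earlier determination of the exact value.

Several of our ingredients come from earlier work.

- If $\mu_k$ is constant and $P_B$ is omitted, Algorithm A is the OC-Halpern method of [6], applied to a contractive multiple of $T$. Our potential $V_k$ is modelled on the analysis in [4, 6].
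- Adaptive Halpern coefficients appear in [10, 11]. Re-optimizing a convergence certificate during a run appears in [12], for smooth minimization.
- The lower bound uses a shift, as in [6], and the resisting oracle of [13]. Its randomized version uses the random-direction technique of [14].

The new part of the upper bound is that the algorithm maintains a whole family of certificates, one for each value of the Lagrange multiplier of the constraint $\|x_n\|\le R$. The convexity estimate in Lemma 3.2(c) shows that a single coefficient $\beta_k$ preserves all of them.

## 3 Preliminaries

From now on, $d=1$ unless stated otherwise. We write $\varepsilon=\varepsilon_n(1,R)$, $N=n+1$, $\zeta=R^2-1\ge0$ and $a_+=\max\{a,0\}$.

**Lemma 3.1** (Kirszbraun [15]) *Every nonexpansive mapping from a subset of $\mathbb R^m$ into $\mathbb R^m$ has a nonexpansive extension to $\mathbb R^m$.*

For $0\le\beta<1$ and $\lambda\ge0$, let

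$$s_0=\beta,\quad s_1=1,\quad s_{j+1}=(2+\lambda)s_j-s_{j-1},\qquad t_j=s_{j+1}-s_j.$$

When $m\ge0$ is understood, we abbreviate

$$s=s_{m+1},\qquad t=t_m,\qquad c=c_m(\beta,\lambda)=t/s.$$

Thus $c_n(\lambda)=c_n(0,\lambda)$. A prime denotes differentiation in $\lambda$ with $\beta$ fixed.

**Lemma 3.2** *Let $m\ge1$.*

(a) *The polynomials $s$ and $t$ have degree $m$ in $\lambda$ and nonnegative coefficients. Moreover, $s\ge1$, $t\ge1-\beta$, and*
$$\lambda s^2-t^2=\lambda st+\lambda\beta-(1-\beta)^2.\tag{3}$$

(b) *We have $\lambda/(1+\lambda)\le c<1$, $c'=s^{-2}\sum_{j=1}^ms_j^2>0$, $c''<0$ and $(s^{-2})''>0$.*

(c) *We have*
$$(\lambda s^{-2})''\le2|c''|\Big(c-\frac1{2m}\Big)_+.$$

*Proof* The recurrence reads $t_j=t_{j-1}+\lambda s_j$, $s_{j+1}=s_j+t_j$. This gives the first assertions of (a) and the bounds on $c$. It also shows that $t_j^2-\lambda s_js_{j+1}$ is independent of $j$. Comparing $j=0$ with $j=m$ gives (3).

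Let $J$ be the $m\times m$ tridiagonal matrix with diagonal $(2-\beta,2,\dots,2)$ and off-diagonal entries $-1$. It is positive definite and $\det(J+\lambda I)=s$. By Cramer's rule, $M=(J+\lambda I)^{-1}$ has entries

$$M_{ij}=s_i\phi_{m+1-j}/s\qquad(i\le j).$$

In particular, $M_{mm}=1-c$ and $M_{1m}=1/s$. Since $M'=-M^2$,

$$c'=(M^2)_{mm},\qquad c''=-2(M^3)_{mm}.$$

With $A=s'/s=\operatorname{tr}M$, we also have $(s^{-2})''=(4A^2+2\operatorname{tr}M^2)s^{-2}$. This proves (b).

For (c), the inequality $\lambda\operatorname{tr}M^2\le A$ gives

$$(\lambda s^{-2})''=(4\lambda A^2+2\lambda\operatorname{tr}M^2-4A)s^{-2}\le(4\lambda A^2-2A)s^{-2}.\tag{4}$$

We may therefore assume that $\lambda A>1/2$. The $t_j$ satisfy the same recurrence as the $s_j$, so, for $1\le j\le m$,

$$t=t_j\phi_{m+1-j}-t_{j-1}\phi_{m-j}\ge(t_j-t_{j-1})\phi_{m+1-j}=\lambda s_j\phi_{m+1-j}.$$

Hence $\lambda M_{jj}\le c$ for each $j$, and $\lambda A\le mc$. Next, $A/s=-(1/s)'=(M^2)_{1m}$. The Cauchy–Schwarz inequality gives

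$$4\lambda(A/s)^2\le4\lambda M_{11}(M^3)_{mm}\le2c|c''|.$$

Thus the right side of (4) is at most

$$2c|c''|\Big(1-\frac1{2\lambda A}\Big)\le2|c''|\Big(c-\frac1{2m}\Big).\qquad\square$$

For $\beta=0$ and $m=n$, we have $s=\phi_N\ge N$, and (3) becomes

$$s^2(c^2-\lambda R^2)=1-\lambda st-\zeta\lambda s^2=1-\lambda s^2(c+\zeta).\tag{5}$$

The right side has a negative derivative on $[0,\infty)$. Therefore the maximum in (1) is taken over a compact interval containing $0$. The value at $0$ shows that $\varepsilon\ge2/N$.

We also use the quadratic form

$$\mathcal E(w)=\sum_{j=1}^{N}(w_{j-1}-w_j)^2+\lambda\sum_{j=1}^nw_j^2.$$

For prescribed $w_0,w_N$, its minimizer solves the recurrence above. Summation by parts shows that the minimum is $w_0(w_0-w_1)+w_N(w_N-w_n)$.

**Lemma 3.3**

(a) *The function $g=c_n+1/\phi_N$ is nondecreasing in $\lambda$, and $g\le2/N+\lambda N/6$.*

(b) *If $R\ge2/\sqrt3$, then $\varepsilon=2/N$.*

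(c) *If $1\le R\le2/\sqrt3$ and $n=k+m$ with $k,m\ge1$, then $\varepsilon<1$ and*
$$\Big(\frac k{k+1}\Big)^2(R^2+2\varepsilon)\Big(\varepsilon-\frac1{2m}\Big)\le\varepsilon.\tag{6}$$

*Proof* For $w_0=1$ and $w_N=-1$, the minimizer of $\mathcal E$ is $w_j=(\phi_{N-j}-\phi_j)/\phi_N$, and the minimum is $2g$. This proves monotonicity. Testing with $w_j=1-2j/N$ gives the bound in (a), because $\sum_{j=1}^n(1-2j/N)^2\le N/3$.

Let $\lambda$ attain (1), and write $c=c_n(\lambda)$ and $s=\phi_N(\lambda)$. By (5) and $\sqrt{1-x}\le1-x/2$,

$$\varepsilon\le g-\frac{\lambda s\zeta}2\le\frac2N+\frac{\lambda N}6(1-3\zeta).$$

This proves (b).

For (c), we have $\varepsilon\le g<1$, since $\phi_n\ge2$. Put $\gamma=\varepsilon-2/N$, so that $0\le6\gamma\le\lambda N(1-3\zeta)$. By (1) and (5),

$$\varepsilon\le2c,\qquad\varepsilon\le c+1/N,\qquad\lambda N^2(c+\zeta)\le1.$$

In particular, $2\varepsilon\le3c+1/N$. Consequently,

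$$\begin{aligned}2N\varepsilon(\zeta+2\varepsilon)&=(4+2N\gamma)(\zeta+2\varepsilon)\\&\le4\zeta+8\varepsilon+2\gamma+6N\gamma(\zeta+c)\\&\le4\zeta+10\varepsilon+(1-3\zeta)=R^2+10\varepsilon.\end{aligned}$$

Put $\alpha=(R^2+2\varepsilon)/(2\varepsilon)\ge1$. Dividing by $2\varepsilon$ and applying the Cauchy–Schwarz inequality, we obtain

$$n(\zeta+2\varepsilon)\le\alpha+4\le(\sqrt\alpha+\sqrt2)^2\le n\Big(\frac\alpha m+\frac2k\Big).$$

Thus $R^2+2\varepsilon-\alpha/m\le1+2/k\le(1+1/k)^2$, which gives (6). □

## 4 Main results

We first complete the definition of Algorithm A and prove its bound. We then show that the bound cannot be lowered. Until Theorem 4.1, assume that $1\le R\le2/\sqrt3$.

For $m\ge0$, define the continuously differentiable function

$$G_m(\beta,\lambda)=R^2\lambda s^2-t^2+(\varepsilon s-t)_+^2=s^2\min_{r\ge\varepsilon}\,(r^2-2rc+\lambda R^2).\tag{7}$$

Shifting the sequence $(s_j)$ by one place and dividing by $s_2$ shows that, for $\hat\beta=1/(2+\lambda-\beta)$,

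$$G_m(\hat\beta,\lambda)=\hat\beta^2G_{m+1}(\beta,\lambda),\qquad c_m(\hat\beta,\lambda)=c_{m+1}(\beta,\lambda).\tag{8}$$

For the iterates of Algorithm A, write

$$r_k=\|y_k-x_k\|,\qquad\Delta_k=\|y_k\|^2-\|x_k\|^2.$$

The point $y_n=P_BTx_n$ is used only in the proof. At step $k$, put $m=n-k$ and

$$\begin{aligned}L_k(\beta,\lambda)&=\beta^2r_{k-1}^2-\beta(1-\beta)\Delta_{k-1}+\lambda\beta^2\|y_{k-1}\|^2,\\F_k(\beta,\lambda)&=G_m(\beta,\lambda)-L_k(\beta,\lambda).\end{aligned}\tag{9}$$

Let $\hat\beta(\mu)=1/(2+\mu-\beta_{k-1})$. The function in the algorithm is

$$\Psi_k(\mu)=\begin{cases}F_k'-2F_k\,s'/s&\text{if }c<\varepsilon,\\F_k'&\text{if }c\ge\varepsilon,\end{cases}\tag{10}$$

where every quantity is evaluated at $(\beta,\lambda)=(\hat\beta(\mu),\mu)$.

**Lemma 4.1** *Let $n=k+m$ with $k,m\ge1$, and let $0\le\beta<1$. Suppose that*

$$F(\lambda)=G_m(\beta,\lambda)-Z\lambda+C,\qquad C\ge0,\qquad0\le Z\le\Big(\frac k{k+1}\Big)^2(R^2+2\varepsilon).$$

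*Then $F/s^2$ is convex on the interval where $c\le\varepsilon$, and $F$ is strictly convex on the interval where $c\ge\varepsilon$.*

*Proof* Where $c\le\varepsilon$,

$$F/s^2=\varepsilon^2+\lambda R^2-2\varepsilon c-Z\lambda s^{-2}+Cs^{-2}.$$

By Lemma 3.2 and (6), its second derivative is at least

$$2|c''|\Big(\varepsilon-Z\Big(\varepsilon-\frac1{2m}\Big)_+\Big)\ge0.$$

Where $c\ge\varepsilon$, identity (3) gives

$$G_m=\zeta\lambda s^2+\lambda st+\lambda\beta-(1-\beta)^2.\tag{11}$$

This polynomial has degree $2m+1\ge3$, and its nonconstant coefficients are nonnegative. It is therefore strictly convex on $[0,\infty)$. □

**Theorem 4.1** *Let $H$ be any real Hilbert space, $n\ge1$, $0<d\le R$ and $T\in\mathcal T_d$. Then Algorithm A, scaled as described in Section 1, is well defined and uses $n$ values of $T$. Its output satisfies*

$$x_n\in K,\qquad E(x_n)=\|x_n-Tx_n\|\le\varepsilon_n(d,R).$$

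*Proof* By scaling and Lemma 3.3(b), we may assume that $d=1$ and $1\le R\le2/\sqrt3$. Put

$$V_k(\lambda)=r_k^2+\lambda\|x_k\|^2-(1-\beta_k)\Delta_k.$$

We prove the following statements by induction on $k$:

(i) $0\le\beta_k\le k/(k+1)$ and $V_k(0)\le0$;

(ii) $V_k(\lambda)\le G_{n-k}(\beta_k,\lambda)$ for **every** $\lambda\ge0$, with strict inequality whenever $c_{n-k}(\beta_k,\lambda)>\varepsilon$.

For $k=0$, we have $V_0\equiv0$. By (1), the quantity $r^2-2rc_n(\lambda)+\lambda R^2$ is positive for $r>\varepsilon$ and nonnegative for $r=\varepsilon$. The minimum in (7) is attained at $r=\max\{\varepsilon,c\}$, so both statements hold.

Now let $1\le k\le n$, assume both statements for $k-1$, and put $m=n-k$.

First, we show that $\mu_k$ exists. Substitution in (9) gives

$$L_k(\hat\beta(\mu),\lambda)=\hat\beta(\mu)^2\big(V_{k-1}(0)-\mu\Delta_{k-1}+\lambda\|y_{k-1}\|^2\big).$$

Since $V_{k-1}(0)\le0$ implies $\Delta_{k-1}\ge0$, it follows that

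$$L_k(\hat\beta(\mu),0)\le0,\qquad L_k(\hat\beta(\mu),\mu)=\hat\beta(\mu)^2V_{k-1}(\mu).\tag{12}$$

Together with (8) and the induction hypothesis, this yields

$$F_k(\hat\beta(\mu),\mu)\ge0\quad\text{for all }\mu\ge0,\quad\text{strictly if }c_m(\hat\beta(\mu),\mu)>\varepsilon.\tag{13}$$

The term subtracted in (10) is thus nonnegative, and it is present only on a relatively open set of $\mu$. Hence $\Psi_k$ is upper semicontinuous.

If $m=0$, then $s=1$ and

$$\Psi_n(\mu)=R^2-\hat\beta(\mu)^2\|y_{n-1}\|^2.\tag{14}$$

If $m\ge1$, then $c>\varepsilon$ for large $\mu$, by Lemmas 3.2(b) and 3.3(c). For such $\mu$, (11) gives $G_m'\ge st+\beta\ge1$, and so $\Psi_k(\mu)\ge1-\hat\beta(\mu)^2\|y_{k-1}\|^2$. In both cases $\Psi_k$ is eventually positive. Thus the minimum defining $\mu_k$ is attained.

Next, we have $0<\beta_k\le1/(2-\beta_{k-1})\le k/(k+1)$. Expanding the squares, and using $x_k=\beta_ky_{k-1}$ and the nonexpansiveness of $P_BT$, we obtain

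$$L_k(\beta_k,\lambda)-V_k(\lambda)=\beta_k\big(\|x_k-x_{k-1}\|^2-\|y_k-y_{k-1}\|^2\big)\ge0.$$

With (12), this proves (i). It also reduces (ii) to the following claim about $F=F_k(\beta_k,\cdot)$:

$$F(\lambda)\ge0\quad\text{for all }\lambda\ge0,\quad\text{strictly where }c>\varepsilon.\tag{15}$$

By (13), the claim holds at $\mu=\mu_k$.

Suppose that $m=0$. Then $c$ does not depend on $\lambda$, and $F$ is affine with slope (14). This slope is nonnegative, and it vanishes if $\mu>0$. Therefore $F\ge F(\mu)$ on $[0,\infty)$, and (15) follows.

Suppose that $m\ge1$. By (12) and $y_{k-1}\in B$, Lemma 4.1 applies to $F$. Let $\lambda_1$ be the least $\lambda\ge0$ at which $c\ge\varepsilon$.

*The range $\lambda>\mu$.* If $\mu<\lambda_1$, then $\Psi_k(\mu)\ge0$ means that $(F/s^2)'(\mu)\ge0$. By convexity, $F/s^2$ is nondecreasing on $[\mu,\lambda_1]$. Hence $F\ge0$ there, and $F'(\lambda_1)\ge2F(\lambda_1)s'/s\ge0$. If $\mu\ge\lambda_1$, then $F'(\mu)=\Psi_k(\mu)\ge0$. In either case, strict convexity gives $F>0$ beyond $\max\{\mu,\lambda_1\}$.

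*The range $\lambda<\mu$, when $\mu>0$.* Here $\mu$ is a limit of points at which $\Psi_k<0$.

- If $\mu\le\lambda_1$, use (13) to note that the first expression in (10) never exceeds $\Psi_k$. That expression is continuous, so $(F/s^2)'(\mu)\le0$. Convexity gives $F\ge0$ on $[0,\mu]$.
- If $\mu>\lambda_1$, continuity gives $F'(\mu)\le0$. As $F(\mu)>0$, convexity gives $F>0$ and $F'\le0$ on $[\lambda_1,\mu]$. Then $(F/s^2)'(\lambda_1)\le0$, and so $F\ge0$ on $[0,\lambda_1]$.

This proves (15) and completes the induction.

Finally, take $k=n$ and put $c=1-\beta_n$. Statement (ii) reads

$$r_n^2+\lambda\|x_n\|^2-c\Delta_n\le\lambda R^2-c^2+(\varepsilon-c)_+^2.\tag{16}$$

Letting $\lambda\to\infty$ gives $x_n\in K$. Let $p\in\operatorname{Fix}(T)$ with $\|p\|\le1$. Since $p\in B$, we have $\|y_n-p\|\le\|Tx_n-p\|\le\|x_n-p\|$. Therefore

$$\Delta_n\le2\langle y_n-x_n,p\rangle\le2r_n.\tag{17}$$

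At $\lambda=0$, inequalities (16) and (17) give $(r_n-c)^2\le(\varepsilon-c)_+^2$, strictly if $c>\varepsilon$. Hence $c\le\varepsilon$ and $r_n\le\varepsilon$.

If $Tx_n\notin B$, then $\|y_n\|^2=R^2+2\varepsilon$ and the first inequality in (17) is strict. This gives $2\varepsilon\le\Delta_n<2r_n\le2\varepsilon$, a contradiction. Thus $Tx_n=y_n$, and the theorem follows. □

**Theorem 4.2** *Let $n\ge1$ and $0<d\le R$.*

(a) *If $\dim H\ge2n+2$, then for every deterministic $n$-step method there is $T\in\mathcal T_d$ such that $E(v_{n+1})\ge\varepsilon_n(d,R)$.*

(b) *If $H$ is infinite-dimensional and $\eta>0$, then for every randomized $n$-step method there is $T\in\mathcal T_d$ such that $E(v_{n+1})\ge\varepsilon_n(d,R)-\eta$ with probability at least $1-\eta$.*

*Proof* Take $d=1$. Let $\lambda$ attain (1), and write $c=c_n(\lambda)$. The function $\varepsilon^2-2\varepsilon c_n(\nu)+\nu R^2$ is nonnegative for $\nu\ge0$ and vanishes at $\nu=\lambda$. Hence

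$$\varepsilon^2-2\varepsilon c+\lambda R^2=0,\qquad\lambda(R^2-2\varepsilon c')=0.\tag{18}$$

Put $u_j=\phi_{N-j}/\phi_N$ for $0\le j\le N$. Then $\mathcal E(u)=c$ and $\sum_{j=1}^nu_j^2=c'$. By (18),

$$\sum_{j=1}^N(u_{j-1}-u_j)^2=c-\lambda c'=\varepsilon/2.$$

Let $b=\sqrt{2\varepsilon}$, and define $p\in\mathbb R^N$ by $p_j=(b/\varepsilon)(u_{j-1}-u_j)$. Then

$$\|p\|=1,\qquad p_1=bc/\varepsilon,\qquad p_N>0,\qquad p_j-p_{j+1}=(b/\varepsilon)\lambda u_j.$$

On $D=\{w\in\mathbb R^N:\|w\|\le R,\ w_N=0\}$, consider the isometry

$$Uw=(b,w_1,\dots,w_n).$$

For $w\in D$, the Cauchy–Schwarz inequality and (18) give

$$\begin{aligned}\|Uw-p\|^2-\|w-p\|^2&=b^2-2bp_1+2\sum_{j=1}^nw_j(p_j-p_{j+1})\\&\le2\varepsilon-4c+\frac{2\lambda R}\varepsilon\sqrt{2\varepsilon c'}\\&=\frac2\varepsilon(\varepsilon^2-2\varepsilon c+\lambda R^2)=0.\end{aligned}\tag{19}$$

Since $\|Uw\|^2-\|w\|^2=b^2$, it follows that

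$$\|Uw-w\|\ge\langle Uw-w,p\rangle\ge b^2/2=\varepsilon\qquad(w\in D).\tag{20}$$

By (19) and Lemma 3.1, $U$ has a nonexpansive extension $\widetilde T$ to $\mathbb R^N$ with $\widetilde Tp=p$. Let $Q:\mathbb R^N\to H$ be a linear isometry, with columns $q_1,\dots,q_N$. Then

$$T=Q\widetilde TQ^*S\tag{21}$$

is nonexpansive and fixes $Qp$, so $T\in\mathcal T_1$.

To prove (a), choose the columns while the method runs. After $v_j$ is chosen, take a unit vector $q_j$ orthogonal to $q_1,\dots,q_{j-1},v_1,\dots,v_j$. This is possible for $j\le N$, because $\dim H\ge2N$.

The point $Sv_j$ is a multiple of $v_j$. Hence $Q^*Sv_j$ lies in $D$ and is supported on the first $j-1$ coordinates, whatever the later choices are. Thus $Tv_j$ is determined by $v_j,q_1,\dots,q_j$, and the answers are consistent with the final mapping (21). For $w=Q^*Sv_N$, inequality (20) gives

$$E(v_N)\ge\|Sv_N-Tv_N\|\ge\|w-Uw\|\ge\varepsilon.$$

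To prove (b), we first note that $c<\varepsilon$. Otherwise $c=\varepsilon$ by (1), and (18) would make $\lambda$ a double zero of $c_n(\nu)^2-\nu R^2$, contrary to (5). Thus $p_1<b$.

Replace $b$ in the definition of $U$ by a number $b_1\in(p_1,b)$, keep $p$ unchanged, and call the new isometry $U_1$. The inequality in (19) becomes strict, and $\|U_1w-w\|\ge b_1^2/2$ on $D$.

Let $h$ be the nonexpansive mapping that replaces each coordinate $w_j$ by $\operatorname{sgn}(w_j)(|w_j|-\tau)_+$. Since $D$ is compact, for small $\tau\in(0,p_N)$ we have

$$\|U_1w-p\|\le\|w-h(p)\|\qquad(w\in D).$$

Extend $U_1$ to a nonexpansive mapping $\widetilde T_1$ with $\widetilde T_1h(p)=p$. Then $T=Q\widetilde T_1hQ^*S$ fixes $Qp$ and belongs to $\mathcal T_1$.

Choose $Q$ uniformly at random among the linear isometries into a fixed subspace of dimension $\ell>N$. Consider an auxiliary run in which $v_j$ is answered by

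$$QU_1h\big(\langle Sv_j,q_1\rangle,\dots,\langle Sv_j,q_{j-1}\rangle,0,\dots,0\big).$$

In this run, $v_j$ depends only on the seed and on $q_1,\dots,q_{j-1}$. Given these, each $q_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $\ell-n$. By Chebyshev's inequality, outside an event of probability at most $N^2R^2/(\tau^2(\ell-n))$, we have $|\langle Sv_j,q_i\rangle|\le\tau$ for all $j\le i\le N$.

When these inequalities hold, the auxiliary run coincides with the true run, and $w=Q^*Sv_N$ satisfies $h(w)\in D$. Therefore

$$E(v_N)\ge\|w-U_1h(w)\|\ge b_1^2/2-\tau\sqrt N.$$

Choose $b_1$ close to $b$, then $\tau$ small, and then $\ell$ large. Averaging over $Q$ provides one fixed $Q$ with the required property. □

Theorem 4.2 also applies to methods for a single mapping that satisfy (2), or a relaxed form of it.

**Corollary 4.1** *Let $\dim H\ge2n+2$ and $\rho\ge1$. Suppose that, for every nonexpansive $T$ with a fixed point, a deterministic $n$-step method returns a point $x$ with*

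$$\|x-x_0\|\le\rho\operatorname{dist}(x_0,\operatorname{Fix}(T)).$$

*Then there is such a $T$ with $\operatorname{dist}(x_0,\operatorname{Fix}(T))\le1$ and $\|x-Tx\|\ge\varepsilon_n(1,\rho)$.*

*Proof* Translate $x_0$ to the origin and apply Theorem 4.2(a) with $d=1$ and $R=\rho$. The output lies in $K$, so $E(x)=\|x-Tx\|$. □

## 5 Realization and explicit estimates

The function $\Psi_k$ depends on the iterates only through $\beta_{k-1}$, $\|x_{k-1}\|$, $\|y_{k-1}\|$ and $r_{k-1}$. Each of its values costs $O(n)$ scalar operations.

The proof of Theorem 4.1 uses only two properties of $\mu_k$: that $\Psi_k(\mu_k)\ge0$, and that $\mu_k$ is either $0$ or a limit of points where $\Psi_k<0$. The limit of a bisection may therefore replace the minimum. These statements assume exact real arithmetic. By (14), the last step is simply

$$x_n=P_K\big(y_{n-1}/(2-\beta_{n-1})\big).$$

We now describe the optimal value.

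**Proposition 5.1** *Put $\theta_n=\dfrac{2n(2n+1)}{3(n+1)^2}$, and let $0<d\le R$.*

(a) *If $R^2>\theta_nd^2$, then $\varepsilon_n(d,R)=2d/(n+1)$. If $R^2<\theta_nd^2$, then $\varepsilon_n(d,R)>2d/(n+1)$. In particular, $\varepsilon_n(R,R)=2R/(n+1)$ exactly when $n\le4$.*

(b) *Let $W$ be Lambert's function, the inverse of $x\mapsto xe^x$ on $(0,\infty)$. As $n\to\infty$,*
$$\frac{\varepsilon_n(R,R)}R=\frac{W(8n)}{2n}+O\Big(\Big(\frac{\log n}n\Big)^{3/2}\Big)=\frac{\log n-\log\log n+\log8+o(1)}{2n}.$$

*Proof* Take $d=1$. By Lemma 3.2(b), $\theta_n=4c_n'(0)/N$.

Suppose that $R^2>\theta_n$ and that $r$ is slightly larger than $2/N$. By concavity of $c_n$,

$$r^2-2rc_n(\lambda)+\lambda R^2\ge r(r-2/N)+\lambda\big(R^2-2rc_n'(0)\big)>0.$$

The continuous function maximized in (1) is defined on an interval, starts at $2/N$, and omits all these values $r$. Its maximum is therefore $2/N$.

If $R^2<\theta_n$, the left side is negative for $r=2/N$ and small $\lambda>0$, so $\varepsilon>2/N$. Since $\theta_n<1$ for $n\le4$ and $\theta_n>1$ for $n\ge5$, part (a) follows.

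For (b), take $R=1$, and let $\kappa^2$ be the right endpoint of the interval in (1). At this endpoint, (5) gives $c=\kappa$ and $s^{-2}=\kappa^3$. By (5) and Lemma 3.3(a),

$$\kappa\le\varepsilon\le g(\kappa^2)=\kappa+\kappa^{3/2}.$$

Since $s\ge N$, we have $\kappa\to0$. Writing $\kappa=2\sinh(a/2)$, we obtain

$$\sinh^2(Na)=\kappa^{-3}\sinh^2a=a^{-1}\big(1+O(a^2)\big).$$

Thus $2Na\,e^{2Na}=8N(1+O(a))$, and $2Na=W(8N)+O(a)$. This gives the first formula. The second follows from $W(x)=\log x-\log\log x+o(1)$. □

In the unconstrained problem, the preassigned coefficients $k/(k+1)$ are optimal. On the ball, no preassigned coefficients are optimal once $n\ge5$.

**Proposition 5.2** *Let $d=R$, $n\ge5$ and $\dim H\ge n+1$. For any fixed real numbers $\beta_1,\dots,\beta_n$, there is $T\in\mathcal T_R$ for which the iteration $x_0=0$, $x_k=\beta_kTx_{k-1}$ has $E(x_n)>\varepsilon_n(R,R)$.*

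*Proof* Take $R=1$, and suppose that $E(x_n)\le\varepsilon$ for every $T\in\mathcal T_1$. Use the notation of Theorem 4.2. By Proposition 5.1(a), $\lambda>0$. Put

$$x_k^*=\frac b{\phi_{k+1}}(\phi_k,\dots,\phi_1,0,\dots,0),\qquad\Sigma_k=\frac{\phi_1+\dots+\phi_k}{\phi_{k+1}}.$$

The ratios $\phi_j/\phi_{j+1}$ increase strictly with $j$, so $\|x_k^*\|$ and $\Sigma_k$ increase strictly with $k$. Also $\|x_n^*\|=1$ by (18).

First, apply the iteration to (21), identifying $\mathbb R^N$ with the range of $Q$. Then $x_k$ is supported on the first $k$ coordinates. Equality must hold in (20) for $w=Sx_n$. This forces $Uw-w=\varepsilon p$, and hence $Sx_n=x_n^*$.

Equality in the triangle inequality places $x_n$ on the segment from $Sx_n$ to $Tx_n$. Comparing last coordinates gives $x_n=x_n^*$.

If $x_k=x_k^*$, the relation $x_k=\beta_kUSx_{k-1}$ gives $\beta_k=\phi_k/\phi_{k+1}$ and $Sx_{k-1}=x_{k-1}^*$. Since $\|x_{k-1}^*\|<1$, we get $x_{k-1}=x_{k-1}^*$. By backward induction, $\beta_k=\phi_k/\phi_{k+1}$ for all $k$.

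Next, put $\delta=\sqrt{c^2-\lambda}$ and $s=\phi_N$. Then $\lambda=\varepsilon(c-\delta)$, and (5) gives

$$(\delta+\lambda/2)^2=s^{-2}-\lambda^2(1/\varepsilon-1/4)<s^{-2}.$$

Because $t=1+\lambda(\phi_1+\dots+\phi_n)$, it follows that

$$\Sigma_n=\frac{c-1/s}\lambda<\frac1\varepsilon-\frac12.$$

Choose $\eta>\varepsilon$ with $\eta(\Sigma_n+1/2)\le1$. On a line through the origin, define $Tx=\min\{x+\eta,\,2-x\}$. Extend $T$ to $H$ by first projecting onto that line. This mapping is nonexpansive and fixes $1$.

By induction, $x_k=\eta\Sigma_k\le1-\eta/2$ for $k\le n$. Hence $E(x_n)=\eta>\varepsilon$, a contradiction. □

## 6 Conclusions

For one nonexpansive mapping and the projection onto a ball, formula (1) gives the best possible worst-case residual after any number $n$ of evaluations. This holds for deterministic methods in dimension at least $2n+2$, and for randomized methods in infinite dimension. It is the exact limit for improvements of the algorithms in [1] on this class of problems, and Algorithm A attains it.

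The algorithm needs $n$ and the bound $d$ in advance, and we do not claim that it approximates the nearest common fixed point. The lower bound needs high dimension, so it does not settle the best rate for planar examples such as the one tested in [1].
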